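\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\db}{\mathit{db}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\sseq}{\subseteq}

\title{Extracting concepts under constraints:\\ a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeudy and Rioult showed that the concepts of a Boolean matrix which satisfy a constraint can be
obtained by projecting the constraint onto the $n$ objects. This leaves a search space of size $2^n$.
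We determine when the search can be made efficient. We consider every finite language of Boolean
combinations of subset, superset, frequency, size and sum constraints, on the intent and the extent
together. If the language belongs to one of three explicit families, its concepts can be listed with
polynomial delay and polynomial space. Otherwise there is no output-polynomial algorithm unless
$\mathrm{P}=\mathrm{NP}$. We also attach a width $k$ to each language and obtain delay
$(2-1/k)^{n+o(n)}$, up to a polynomial factor. For languages of infinite width without frequency
constraints, any base below $2$ would give a base below $2$ for unrestricted CNF satisfiability.

\medskip\noindent
\textbf{Keywords:} Data mining, Formal concepts, Closed itemsets, Constraints, Enumeration complexity.
\end{abstract}

\section{Motivations}

A gene expression study produces a Boolean matrix with a few dozen rows, one per biological
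situation, and thousands of columns, one per gene. An entry $1$ records that the gene is
over-expressed in the situation. Table~\ref{tab:db} shows a toy case. A \emph{concept} is a maximal
rectangle of ones. It pairs a set of genes, its \emph{intent}, with a set of situations, its
\emph{extent}, and suggests that these genes act together there.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
 & $a_1$ & $a_2$ & $a_3$ & $a_4$\\\hline
$o_1$ & 1&0&0&0\\
$o_2$ & 1&1&1&0\\
$o_3$ & 0&1&0&1
\end{tabular}
\caption{The matrix of our examples. We abbreviate $\{o_1,o_2\}$ as $o_1o_2$.}
\label{tab:db}
\end{table}

There are usually too many concepts to inspect, so the analyst states conditions. A concept may have
to contain one of two marker genes, or avoid the control samples, or contain a tumour sample whenever
it contains the matching healthy sample. One hopes that a query with few answers is answered quickly.
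This hope is justified for some kinds of conditions and not for others, and two harmless kinds can
become intractable when combined. The designer of a query language needs to know where the boundary
lies.

\subsection{Our contribution}

Our starting point is the projection theorem of Jeudy and Rioult~\cite{JR05} (see also~\cite{JR04}).
It identifies the concepts satisfying a constraint with the closed sets of objects satisfying a
projected constraint. They compute this projection for Boolean combinations of the classical
constraints and pass it to a closed set miner. The result guarantees correctness, but gives no bound
on the cost beyond that of listing all closed sets. Two problems remain.

\begin{enumerate}
\item \emph{Use of the constraints.} For which combinations can the cost be polynomial in the input
and the number of answers? Theorem~\ref{th:dicho} settles this for every finite language built from
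the constraints tabulated in~\cite{JR05}.
\item \emph{Size of the data.} For the other combinations, can one beat the $2^n$ sets of the
transposed search space? Theorem~\ref{th:exp} does so whenever a syntactic width is finite, and
gives a reduction from unrestricted satisfiability for languages of infinite width without frequency
constraints.
\end{enumerate}

Algorithms such as D-Miner~\cite{BRB04} and Data-Peeler~\cite{CBRB08} prune with large classes of
constraints, without a guarantee in terms of the number of answers. Such guarantees are known when
the answers form a closure system~\cite{Gan84,BV06}, and for closed sets of strongly accessible set
systems~\cite{BHPW10}. Our two families of width one are essentially the closure system case with
anti-monotone pruning, and we claim no novelty for their tractability.

On the negative side, isolated combinations are known to be NP-complete: a minimum size on both
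sides~\cite{GJ79}, and an exact size~\cite{Kuz01}. The closest work is that of Rudolph,
S\u{a}c\u{a}rea and Troanc\u{a}~\cite{RST15}. They classify the existence problem for conjunctions of
required and forbidden elements, which is NP-complete when both objects and attributes can be
forbidden. The hardness result of~\cite{BBL20} concerns a different notion, closedness relative to
the constraint. We know of no earlier classification of arbitrary Boolean combinations.

The form of our result follows the dichotomies of Schaefer~\cite{Sch78} and of Creignou and
H\'ebrard~\cite{CH97}. These do not apply directly, because the requirement of being a concept is
always present. For instance, negative unit clauses are trivial for them and hard here. Our
algorithms use known results on maximal models of 2-CNF formulas~\cite{KSS00,TIAS77} and on monotone
local search~\cite{FGLS19}. Other borrowed ideas are credited where they are used.

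Section~\ref{sec:def} gives the definitions and the two theorems. Section~\ref{sec:proj} studies
projected clauses and finds the classical constraints that a language can express.
Section~\ref{sec:use} derives the algorithms and the hardness results, and Section~\ref{sec:concl}
concludes.

\section{Definitions}
\label{sec:def}

A database is a relation $\db\sseq\At\times\Ob$ between disjoint finite sets of \textbf{attributes}
and \textbf{objects}. We put $n=|\Ob|$. The \textbf{zeros} of an attribute are the objects not related
to it. \textbf{Transposition} exchanges the roles of $\At$ and $\Ob$.

\subsection{Galois connection}

For $O\sseq\Ob$, let $f(O)$ be the set of attributes related to all objects of $O$. Define $g(A)$
symmetrically for $A\sseq\At$. Both maps reverse inclusion. The closure of $O$ is $\cl(O)=g(f(O))$,
and $f(\cl(O))=f(O)$. A \textbf{concept} is a pair $(A,O)$ with $A=f(O)$ and $O=g(A)$, or
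equivalently a maximal pair with $A\times O\sseq\db$.

A concept is \textbf{proper} if $A\neq\At$ and $O\neq\Ob$. Then $A$ and $O$ are also nonempty. At most
two concepts are not proper.

\begin{example}
The proper concepts of Table~\ref{tab:db} are $(a_1,o_1o_2)$, $(a_2,o_2o_3)$, $(a_1a_2a_3,o_2)$ and
$(a_2a_4,o_3)$.
\end{example}

\subsection{Constraints}

A constraint $\CC(A,O)$ is \textbf{increasing} if, when it holds for a concept, it holds for all
concepts with a larger extent. It is \textbf{decreasing} if the same is true for smaller extents.
Table~\ref{tab:types} lists eight types of elementary constraints. Each type has two literals, which
are negations of each other. Constraints on a minimum or a maximum are subset
constraints~\cite{JR05}. Averages are treated in Example~\ref{ex:avg}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
Type & Increasing literal & Decreasing literal\\\hline
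object superset & $P\sseq O$ & $P\not\sseq O$\\
attribute superset & $E\not\sseq A$ & $E\sseq A$\\
object subset & $O\not\sseq P$ & $O\sseq P$\\
attribute subset & $A\sseq E$ & $A\not\sseq E$\\
object sum & $v(O)\geq\alpha$ & $v(O)<\alpha$\\
attribute sum & $v(A)<\alpha$ & $v(A)\geq\alpha$\\
frequency & $|O|\geq\alpha$ & $|O|<\alpha$\\
size & $|A|<\alpha$ & $|A|\geq\alpha$\\\hline
\end{tabular}
\caption{Elementary constraints. The parameters are $P\sseq\Ob$, $E\sseq\At$, an integer $\alpha$ and
nonnegative integer weights $v$. The total weight of $X$ is $v(X)$.}
\label{tab:types}
\end{table}

A \textbf{template} is a Boolean function $R(x_1,\dots,x_r)$ with a type for each argument. An
\textbf{instance} of $R$ replaces each $x_i$ by the increasing literal of its type, with parameters
chosen freely for each argument. Thus $\neg x_i$ stands for the decreasing literal. A
\textbf{language} $\Gamma$ is a finite set of templates. A \textbf{$\Gamma$-constraint} is a
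conjunction of any number of instances of them.

\begin{definition}[Clauses]
An \textbf{object clause} and an \textbf{attribute clause} of width $k$ are constraints of the
respective forms
\[
(P_1\sseq O)\vee\dots\vee(P_j\sseq O)\vee D
\qquad\text{and}\qquad
(E_1\sseq A)\vee\dots\vee(E_j\sseq A)\vee I,
\]
where $0\leq j\leq k$, $D$ is decreasing and $I$ is increasing. We call $D$ or $I$ the \textbf{body}.
A \textbf{pair clause} is a disjunction of at most two literals, each of the form $P\sseq O$ or
$E\sseq A$.
\end{definition}

\begin{definition}[Width]
Let $k_O(\Gamma)$ be the least $k\geq1$ such that each template, as a Boolean function of its
arguments, is a conjunction of object clauses of width $k$ whose bodies are disjunctions of
decreasing literals. Put $k_O(\Gamma)=\infty$ if there is no such $k$. Define $k_A(\Gamma)$ in the same
way with attribute clauses and increasing literals. The \textbf{width} of $\Gamma$ is
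$k(\Gamma)=\min(k_O(\Gamma),k_A(\Gamma))$. The language is \textbf{pairwise} if each template is a
conjunction of pair clauses.
\end{definition}

These notions depend only on the types and truth tables of the templates, so they are computable.

\subsection{Problem definition}

Fix a language $\Gamma$. Given a database and a $\Gamma$-constraint $\CC$, we must list the concepts
satisfying $\CC$ without repetition. Let $N$ be the size of the input and $K$ the number of answers.
The \textbf{delay} bounds the time before the first answer, between answers, and after the last one.
All algorithms are deterministic.

\begin{theorem}\label{th:dicho}
Let $\Gamma$ be a language.
\begin{enumerate}
\item If $k_O(\Gamma)=1$, or $k_A(\Gamma)=1$, or $\Gamma$ is pairwise, the answers can be listed with
polynomial delay and polynomial space.
\item In every other case, it is NP-complete to decide whether some proper concept satisfies $\CC$.
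The answers then cannot be listed in time $(N+K)^{O(1)}$ unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:exp}
Let $\Gamma$ be a language of width $k\geq2$.
\begin{enumerate}
\item If $k$ is finite, the answers can be listed with delay $(2-1/k)^{n+o(n)}N^{O(1)}$.
\item Suppose that $k=\infty$ and that no template has a frequency argument. If the answers can be
listed in total time $\lambda^n(N+K)^{O(1)}$ for some $\lambda<2$, then for some $\varepsilon>0$
satisfiability of CNF formulas with $\nu$ variables and $\mu$ clauses of any length can be decided in
time $(2-\varepsilon)^\nu(\nu+\mu)^{O(1)}$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:cnf} extends the last statement to many languages with frequency arguments.
The statement is an unconditional reduction. We do not assume the Exponential Time Hypothesis, which
recent preprints claim to refute (see~\cite[Section~2.5]{Gas26}).

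\begin{example}
The templates $(P\sseq O)\Rightarrow(P'\sseq O)$, $|A|\geq\alpha$ and $(E\sseq A)\vee(E'\sseq A)$ form
a language with $k_O=1$. The templates $(P\sseq O)\vee(P'\sseq O)$ and $(E\sseq A)\vee(E'\sseq A)$ form
a pairwise language of width $2$. Both languages have polynomial delay. Adding a minimum frequency to
the second makes it NP-hard, but keeps $k_A=2$, so the delay is at most $1.5^{n+o(n)}N^{O(1)}$.
\end{example}

\section{Projections of constraints}
\label{sec:proj}

The projection of $\CC$ is $p(\CC)(O)=\CC(f(O),O)$. The answers are the pairs $(f(O),O)$ with $O$
closed and $p(\CC)(O)$ true~\cite{JR05}. We first show that a violated clause of width $k$ leaves only
$k$ ways to continue a search among the objects. We then examine what prevents a language from having
width one.

\subsection{Definitions and properties}

In this subsection a body may be any decreasing or increasing constraint that can be evaluated in
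polynomial time.

\begin{definition}[Branching family]
A family $\FF\sseq2^{\Ob}$ determined by the input is \textbf{$k$-branching} if the following can be
done in polynomial time for each $X\sseq\Ob$: decide whether $X\in\FF$ and, if not, compute
$B\sseq\Ob\setminus X$ with $|B|\leq k$ such that every member of $\FF$ containing $X$ meets $B$.
\end{definition}

We associate two families with $\CC$:
\[
\FF^+=\{X\mid X=\cl(X)\text{ and }p(\CC)(X)\},\qquad
\FF^-=\{X\mid p(\CC)(\cl(\Ob\setminus X))\}.
\]
Each is nonempty exactly when some concept satisfies $\CC$. The first is the family
of~\cite{JR05}. The second records discarded objects and does not require the remaining set to be
closed. This lets us handle attribute clauses while still searching among the objects.

\begin{proposition}\label{prop:branch}
Let $k\geq1$. If $\CC$ is a conjunction of object clauses of width $k$, then $\FF^+$ is $k$-branching.
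If $\CC$ is a conjunction of attribute clauses of width $k$, then $\FF^-$ is $k$-branching.
\end{proposition}

\begin{proof}
Membership is clearly polynomial. Let $X\notin\FF^+$. If $X$ is not closed, take for $B$ one element
of $\cl(X)\setminus X$; every closed superset of $X$ contains it. Otherwise the concept $(f(X),X)$
violates a clause. Form $B$ by choosing an element of $P_i\setminus X$ for each set $P_i$ of this
clause. Let $Y\in\FF^+$ contain $X$. The body is false at $X$, hence at $Y$. So $Y$ contains some
$P_i$ and meets $B$.

Let $X\notin\FF^-$. The concept with extent $\cl(\Ob\setminus X)$ has intent $f(\Ob\setminus X)$ and
violates a clause. For each set $E_i$ of this clause we can therefore choose $o_i\in\Ob\setminus X$
with $o_i\notin g(E_i)$. Let $B$ consist of these objects, and let $Y\in\FF^-$ contain $X$. Since
$\cl(\Ob\setminus Y)\sseq\cl(\Ob\setminus X)$, the body is false at the concept given by $Y$. So
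$E_i\sseq f(\Ob\setminus Y)$ for some $i$, which forces $o_i\in Y$.
\end{proof}

\subsection{Recovering classical constraints}

We say that $\Gamma$ \textbf{expresses} a form of constraint if, for any database and parameters, we
can compute in polynomial time an instance of a template that agrees with it on all proper concepts.

Any argument of a template can be \textbf{fixed} to either truth value on proper concepts. Indeed, we
can take $P$ or $E$ empty or full, and $\alpha$ zero or larger than the total weight or cardinality.

Table~\ref{tab:obs} lists eight forms. The first four ask for a large extent and the other four for
a small one. Transposition exchanges L$i$ with S$i$, and $k_O$ with $k_A$.

\begin{table}[h]
\centering
\begin{tabular}{ll@{\qquad\qquad}ll}\hline
L1 & $a\notin A$ & S1 & $o\notin O$\\
L2 & $|A|<\alpha$ & S2 & $|O|<\alpha$\\
L3 & $|O|\geq\alpha$ & S3 & $|A|\geq\alpha$\\
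L4 & $o\in O$ or $o'\in O$ & S4 & $a\in A$ or $a'\in A$\\\hline
\end{tabular}
\caption{Obstructions to width one. In L4 and S4 the ``or'' may be inclusive or exclusive.}
\label{tab:obs}
\end{table}

Call a template \textbf{$O$-regular} if it stays true whenever an argument that is not of object
superset type changes from $1$ to $0$. Call it \textbf{$A$-regular} if it stays true whenever an
argument that is not of attribute superset type changes from $0$ to $1$.

\begin{proposition}\label{prop:obs}
The following statements and their transposes hold.
\begin{enumerate}
\item $k_O(\Gamma)$ is finite if and only if all templates are $O$-regular.
\item If $k_O(\Gamma)=\infty$, then $\Gamma$ expresses L1, L2 or L3. If moreover there is no frequency
argument, it expresses L1 or L2.
\item If $2\leq k_O(\Gamma)<\infty$, then $\Gamma$ expresses L4. If moreover it does not express S1,
it expresses the inclusive form of L4.
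\end{enumerate}
\end{proposition}

\begin{proof}
Call the arguments of object superset type \emph{heads}.

(1) In an object clause the other arguments occur only negatively, so finite $k_O$ implies
regularity. Conversely, let $R$ be $O$-regular and $R(t)=0$. Consider the object clause
\[
\bigvee_{i\text{ head},\ t_i=0}x_i\ \vee\bigvee_{t_i=1}\neg x_i ,
\]
which is false at $t$. Any tuple that falsifies it equals $t$ on the heads and is at least $t$
elsewhere. By regularity, that tuple falsifies $R$. So $R$ is the conjunction of these clauses over
all $t$ with $R(t)=0$.

(2) By (1), some template goes from true to false when a non-head $x_i$ goes from $1$ to $0$, for
suitable values of the other arguments. Fixing these values yields the increasing literal of the type
of $x_i$, with arbitrary parameters. The size and frequency types give L2 and L3. Each of the other
five gives $a\notin A$, written as
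\[
\{a\}\not\sseq A,\qquad O\not\sseq g(\{a\}),\qquad A\sseq\At\setminus\{a\},\qquad
v(O)\geq1,\qquad v'(A)<1 .
\]
Here $v$ is the indicator of the zeros of $a$, and $v'$ is the indicator of $\{a\}$.

(3) Suppose that the true tuples of each template are closed under coordinatewise conjunction. By the
classical characterization of Horn formulas (see~\cite{Sch78}), each template is then a conjunction
of non-tautological clauses with at most one positive literal. A positive non-head literal $x_i$ can
be deleted from such a clause. Indeed, if a true tuple falsified the rest of the clause, setting
$x_i=0$ would give a true tuple falsifying all of it. Hence $k_O(\Gamma)=1$, a contradiction.

So there are $R,t,t'$ with $R(t)=R(t')=1$ and $R(t\wedge t')=0$. By regularity we may lower the
non-head coordinates of $t$ and $t'$ to those of $t\wedge t'$. The two tuples now differ only on
heads. Substitute $\{o\}\sseq O$ where $(t_i,t'_i)=(1,0)$ and $\{o'\}\sseq O$ where
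$(t_i,t'_i)=(0,1)$. Fix the other arguments to their common values. This instance is true when
exactly one of $o,o'$ is in $O$ and false when neither is, so it is L4. If it is exclusive, then $R$
goes from true to false when some head goes from $0$ to $1$. Fixing the other arguments then gives
$\{o\}\not\sseq O$, which is S1.
\end{proof}

\begin{proposition}\label{prop:three}
Suppose that $k_O(\Gamma)$ and $k_A(\Gamma)$ are finite and that $\Gamma$ is not pairwise. Then
$\Gamma$ expresses a disjunction of three membership tests. Each of the three positions has a fixed
form, $o\in O$ or $a\in A$, and the tested elements are arbitrary.
\end{proposition}

\begin{proof}
Every template is both $O$-regular and $A$-regular. It is therefore independent of its arguments of
the last six types of Table~\ref{tab:types}, and it is a monotone function of the literals $P\sseq O$
and $E\sseq A$. A monotone function is the conjunction of the minimal positive clauses that it
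implies. As $\Gamma$ is not pairwise, one of these clauses has at least three literals. Fix all
literals outside this clause to true. By minimality and monotonicity, the template becomes equal to
the clause. Fix all but three of its literals to false and use singletons in the remaining three.
\end{proof}

\section{Using the projection of constraints}
\label{sec:use}

\subsection{Two extraction strategies}

The first strategy follows the branching of Proposition~\ref{prop:branch}. We use the deterministic
monotone local search theorem of Fomin, Gaspers, Lokshtanov and Saurabh~\cite{FGLS19}:

\begin{quote}
Let an input of size $N$ determine a family $\FF$ of subsets of an $n$-element set, with membership
decidable in polynomial time, and let $c>1$ be a constant. Suppose that, given $X$ and $t$, one can
decide in time $c^tN^{O(1)}$ whether adding at most $t$ elements to $X$ can produce a member of $\FF$.
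Then one can decide whether $\FF\neq\emptyset$ in time $(2-1/c)^{n+o(n)}N^{O(1)}$.
\end{quote}

\begin{proposition}\label{prop:algo}
Fix $k\geq1$. Let $\CC$ be a conjunction of object clauses of width $k$, or a conjunction of attribute
clauses of width $k$, with bodies computable in polynomial time. For $k=1$ the answers can be listed
with polynomial delay and space. For $k\geq2$ they can be listed with delay
$(2-1/k)^{n+o(n)}N^{O(1)}$.
\end{proposition}

\begin{proof}
We first decide whether there is an answer. Let $\FF$ be the $k$-branching family of
Proposition~\ref{prop:branch}. To extend $X$ by at most $t$ elements, accept if $X\in\FF$, reject if
$X\notin\FF$ and $t=0$, and otherwise recurse on $(X\cup\{o\},t-1)$ for each $o\in B$. This is correct
by the property of $B$ and takes time $k^tN^{O(1)}$. For $k=1$, run it with $X=\emptyset$ and $t=n$.
For $k\geq2$, apply the quoted theorem.

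For object clauses, now explore depth first the binary tree that adds $o\in O$ or $o\notin O$ to $\CC$
for each object in turn. Both additions are object clauses of width $1$. We can therefore test each
node, and enter it only if it has an answer. The leaves reached correspond bijectively to the
answers, and $O(N)$ tests separate consecutive outputs. For attribute clauses, branch on $a\in A$ and
$a\notin A$ instead; these are attribute clauses of width $1$. For $k=1$ the tests and the current
path take polynomial space.
\end{proof}

The second strategy treats objects and attributes together. Its last step is the known enumeration of
the maximal models of a 2-CNF formula~\cite{KSS00}, for which we include the short argument.

\begin{proposition}\label{prop:pair}
The concepts satisfying a conjunction $\CC$ of pair clauses can be listed with polynomial delay and
space.
\end{proposition}

\begin{proof}
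An empty clause leaves no answer. Any other clause reads ``$X\sseq A\cup O$ or $Y\sseq A\cup O$'',
possibly with $X=Y$. Take a Boolean variable for each element of $\At\cup\Ob$. Replace this clause by
the clauses $x\vee y$ for all $x\in X$ and $y\in Y$. Add $\neg a\vee\neg o$ for each
$(a,o)\notin\db$. The models of this 2-CNF formula are the pairs with $A\times O\sseq\db$ that satisfy
$\CC$. Pair clauses stay true when $A$ and $O$ are both enlarged. Hence the maximal models are exactly
the answers.

If the formula is satisfiable, use 2-SAT tests to build the following graph. Its vertices are the
variables true in some model, and its edges are the pairs true together in some model. Every model is
a clique. Conversely, every clique $Q$ lies in a model, by induction on $|Q|$. This is clear for
$|Q|\leq2$. Otherwise choose distinct $q_1,q_2,q_3\in Q$ and models containing the sets
$Q\setminus\{q_i\}$. Their coordinatewise majority is a model containing $Q$. So the maximal models
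are the maximal cliques, which can be listed with polynomial delay and space~\cite{TIAS77}.
\end{proof}

Since $\Gamma$ is fixed, a $\Gamma$-constraint can be rewritten as clauses in polynomial time. The two
propositions thus prove the first parts of Theorems~\ref{th:dicho} and~\ref{th:exp}.

\begin{example}
In Table~\ref{tab:db}, the constraint $(o_1\in O\vee o_3\in O)\wedge(a_1\in A\vee a_4\in A)$ has the
answers $(a_1,o_1o_2)$ and $(a_2a_4,o_3)$. Neither their meet nor their join is an answer. So pair
clauses do not define a closure system on either side.
\end{example}

\subsection{The other languages}

The next construction adapts the reduction for forbidden objects and attributes of~\cite{RST15}, so
that one database serves for eight combinations.

\begin{proposition}\label{prop:np}
If $\Gamma$ expresses S1 or S2, and one of L1--L4, then it is NP-hard to decide whether a proper
concept satisfies a $\Gamma$-constraint.
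\end{proposition}

\begin{proof}
Let $\varphi$ be a CNF formula with $\nu\geq1$ variables. Add the clause $x\vee\neg x$ for each
variable $x$. Create an object $o_\ell$ for each literal $\ell$, and $\nu+1$ identical \emph{clause
objects} for each clause. The attributes are:
\begin{itemize}
\item for each literal $\ell$, an attribute $a_\ell$ whose zeros are $o_{\neg\ell}$ and the objects of
the clauses containing $\ell$;
\item for each variable $x$, $\nu+1$ identical \emph{probes} whose zeros are $o_x$ and $o_{\neg x}$.
\end{itemize}
Consider two conditions on a concept $(A,O)$.
\begin{itemize}
\item[(I)] $A$ contains no probe. Equivalently, $O$ meets every pair $\{o_x,o_{\neg x}\}$.
\item[(II)] $O$ contains no clause object. Equivalently, each clause has a literal $\ell$ with
$a_\ell\in A$.
\end{itemize}
Under (I), $A$ never contains both $a_x$ and $a_{\neg x}$. So (I) and (II) imply that $\varphi$ is
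satisfiable.

We enforce (II) by S1 on every clause object, or by the S2 constraint $|O|<\nu+1$. The latter works
because identical objects enter an extent together. Likewise we enforce (I) by L1 on every probe, by
the L2 constraint $|A|<\nu+1$, or by L4 on every pair $o_x,o_{\neg x}$. With L3 we impose
$|O|\geq\nu$. By (II) applied to $x\vee\neg x$, the extent has at most one object in each pair, and it
has no other objects. So (I) follows again.

Conversely, a satisfying assignment gives the proper concept
$(\{a_\ell\mid\ell\text{ true}\},\{o_\ell\mid\ell\text{ true}\})$. It has $|A|=|O|=\nu$ and exactly one
object in each pair, so it satisfies all the constraints above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dicho}(2)]
Membership in NP is clear. We have $k_O,k_A\geq2$, so by Proposition~\ref{prop:obs} the language
expresses some L$i$ and some S$j$. If it expresses S1, S2, L1 or L2, apply
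Proposition~\ref{prop:np} or its transpose. Assume that it expresses none of these four. Then it
expresses L3 if $k_O=\infty$, and inclusive L4 otherwise. The same holds for $k_A$, S3 and S4. Three
cases remain.

\emph{Both widths are infinite.} It is NP-complete to decide whether a Boolean matrix has an
$\alpha\times\alpha$ submatrix of ones, with $\alpha\geq1$ in the input~\cite[problem GT24]{GJ79}. Add
a row and a column of zeros. Such a submatrix exists if and only if a proper concept satisfies
$|O|\geq\alpha$ and $|A|\geq\alpha$.

\emph{Exactly one is infinite.} By transposition assume that we have L3 and S4. Take a graph with at
least one edge, and $\alpha\geq1$. The objects are its vertices. Each vertex $u$ has an attribute
$a_u$ whose only zero is $u$. Every set of objects is closed, and $a_u\in A$ means $u\notin O$. Impose
$a_u\in A\vee a_w\in A$ for each edge $uw$, and $|O|\geq\alpha$. The answers are proper, and their
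extents are the independent sets of size at least $\alpha$.

\emph{Both are finite.} We reduce from 3-SAT. For each literal $\ell$ take an object $o_\ell$ and an
attribute $a_\ell$ whose only zero is $o_{\neg\ell}$. Again every set of objects is closed. For each
variable impose $o_x\in O\vee o_{\neg x}\in O$ and $a_x\in A\vee a_{\neg x}\in A$. Together these say
that $O$ contains exactly one of $o_x,o_{\neg x}$. The remaining concepts are proper and correspond to
the assignments. In them, both $o_\ell\in O$ and $a_\ell\in A$ mean that $\ell$ is true. Hence the
disjunction of Proposition~\ref{prop:three} expresses any clause of three literals, whatever the
forms of its positions.

Finally, suppose that a listing algorithm runs in time $T(n,N,K)$, nondecreasing in $K$. Run it for
$T(n,N,2)$ steps. If it halts, inspect its output. If not, then $K>2$ and some answer is proper. A
polynomial $T$ would therefore give $\mathrm P=\mathrm{NP}$.
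\end{proof}

\subsection{The base of the exponential}

By Proposition~\ref{prop:obs}(2), the next statement implies Theorem~\ref{th:exp}(2). Its proof uses
Schuler's shortening of clauses~\cite{Sch05}. It also codes groups of variables by subsets of a fixed
size, as Cygan et al.~\cite{Cyg16} do for hitting sets.

\begin{proposition}\label{prop:cnf}
Suppose that $\Gamma$ expresses either (a) one of L1, L2 and one of S1, S2, S3, or (b) both L3 and
S3. If the answers can be listed in time $\lambda^n(N+K)^{O(1)}$ with $\lambda<2$, then for some
$\varepsilon>0$ CNF satisfiability can be decided in time $(2-\varepsilon)^\nu(\nu+\mu)^{O(1)}$.
\end{proposition}

\begin{proof}
We may assume $\lambda>1$. As in the previous proof, we can decide in time $\lambda^nN^{O(1)}$ whether
there is a proper answer. Fix a small constant $0<\eta<1$. Below, ``polynomial'' means polynomial in
$\nu+\mu$, with a degree that may depend on $\eta$.

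Remove tautologies and repeated literals, assume that $\mu\geq1$ clauses remain, and put
$w=\lceil\eta^{-1}\log_2(\mu+1)\rceil$. While some clause has more than $w$ literals, take the first
such clause and branch. Either replace it by its first $w$ literals, or set these literals to false
and simplify. The second choice occurs at most $\nu/w$ times on a path, and the list of clauses at
which it occurs determines the path. So there are at most $(\mu+1)^{\nu/w}\leq2^{\eta\nu}$ leaves, and
the formula is satisfiable if and only if some leaf is. It remains to treat a formula $\varphi$ on
$\nu$ variables with at most $\mu$ nonempty clauses, each of length at most $w$.

(a) Choose an even constant $b$ such that $t=\lfloor\log_2\binom b{b/2}\rfloor$ satisfies
$(b+1)/t\leq1+\eta$. Split the variables into $d=\lceil\nu/t\rceil$ groups of at most $t$. Group $j$
receives a block $B_j$ of $b$ objects and one further object $p_j$. Thus $n\leq(1+\eta)\nu+O(1)$. Call
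a subset of $B_j$ of size $b/2$ a \emph{half}, and fix a surjection from the halves of $B_j$ onto the
assignments of group $j$. A set of objects is \emph{balanced} if it is the union of one half of each
block. Balanced sets encode assignments, and every assignment is encoded. The attributes are:
\begin{itemize}
\item for each $j$ and each half $H$ of $B_j$, a \emph{selector} with zeros
$(B_j\setminus H)\cup\{p_j\}$;
\item for each subset $Z$ of a block with $|Z|=b/2+1$, a \emph{probe} with zeros $Z$;
\item for each clause, and each choice of halves $H_j$ for the groups it involves that falsifies it, a
\emph{probe} with zeros $\bigcup_j(B_j\setminus H_j)$, the union being over these groups.
\end{itemize}
Take $d+1$ copies of each probe. A clause gives at most $2^{bw}$ distinct probes, so the database has
polynomial size.

Exclude all probes from $A$, by L1 or by $|A|<d+1$. Then $|O\cap B_j|\geq b/2$ for each $j$. Hence $A$
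contains at most one selector of each block, and if it contains that of $H\sseq B_j$, then
$O\cap B_j=H$ and $p_j\notin O$. Now add whichever of the following is available:
\[
p_j\notin O\ \text{ for all }j,\qquad\qquad |O|<db/2+1,\qquad\qquad |A|\geq d .
\]
The first and the third force a selector of each block into $A$, and the second leaves room for no
extra object. In all cases $O$ is balanced. As no clause probe is in $A$, the encoded assignment
satisfies $\varphi$.

Conversely, let a balanced set $O$ encode a satisfying assignment. A half contained in another half
equals it, so $f(O)$ consists of the $d$ selectors of $O$ and no probe. These selectors have extent
$O$. So $(f(O),O)$ is a proper concept that meets all the constraints above. Up to a polynomial
factor, the total time is $2^{\eta\nu}\lambda^{(1+\eta)\nu}$.

(b) Take the variables as objects, and let $Z=\Ob\setminus O$ be the set of true variables. The
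indicator that a clause is false is a product of at most $w$ factors $x$ or $1-x$. Expanding these
products, the number of false clauses is
\[
V(Z)=\sum_{T\sseq Z,\ |T|\leq w}c_T,\qquad c_T\in\mathbb Z,\quad |c_T|\leq\mu .
\]
For each $T\sseq\Ob$ with $|T|\leq w$, create $\mu+1-c_T\geq1$ attributes with zeros $T$. The
singletons $T$ make every set of objects closed. With $s(z)=\sum_{i\leq w}\binom zi$ we have
\[
|f(O)|=(\mu+1)\,s(|Z|)-V(Z).
\]
The function $s$ is strictly increasing and $V\geq0$. So the constraint
\[
|O|\geq\nu-z\ \wedge\ |A|\geq(\mu+1)\,s(z)
\]
holds exactly when $|Z|=z$ and $V(Z)=0$. For $0<z<\nu$ its answers are proper. Try all these $z$, and
test the two constant assignments directly. By the binomial theorem
$s(\nu)\leq\eta^{-w}(1+\eta)^\nu$, and $\eta^{-w}$ is polynomial. Up to a polynomial factor, the total
time is $2^{\eta\nu}\lambda^\nu(1+\eta)^{c\nu}$, where $c$ does not depend on $\eta$.

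In both cases the base is below $2$ when $\eta$ is small enough.
\end{proof}

\begin{example}[Averages]\label{ex:avg}
Allow also arguments $\AVG_v(A)\geq\alpha$, where $\AVG_v(A)=v(A)/|A|$ and $\alpha$ is rational. They
can be fixed like the others. Let $v$ and $v'$ be the indicators of $E$ and $\At\setminus E$. On proper
concepts,
\[
A\sseq E\iff\AVG_v(A)\geq1\iff\AVG_{v'}(A)<1/|\At| .
\]
So either literal of this type can state both $A\sseq E$ and $A\not\sseq E$. A template that depends
on such an argument therefore expresses L1, as $A\sseq\At\setminus\{a\}$, and S1, as
$A\not\sseq f(\{o\})$. Propositions~\ref{prop:np} and~\ref{prop:cnf} apply to every language
containing it. This completes the classification of the constraints tabulated in~\cite{JR05}.
\end{example}

The algorithm of Proposition~\ref{prop:algo} uses the bodies only by evaluating them. Among such
algorithms, its saving of $1/k$ in the base is optimal up to a factor $O(\log k)$.

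\begin{proposition}\label{prop:oracle}
Let $k\geq2$ and $n=d(2k-1)$. An algorithm for conjunctions of object clauses of width $k$ that
accesses the bodies only by evaluation needs, on some input with no answer, at least
$\binom{2k-1}{k}^d\geq\bigl(2-O(\tfrac{\log k}{k})\bigr)^n$ evaluations.
\end{proposition}

\begin{proof}
Give each object an attribute whose only zero is that object, so that all sets are closed. Split the
objects into $d$ blocks of size $2k-1$. For each $k$-subset $T$ of a block, impose
$\bigvee_{o\in T}(o\in O)$. These clauses say that $O$ has at least $k$ objects in each block. Add a
clause reduced to the body $|O|<dk$. There is then no answer.

Let $Y$ have exactly $k$ objects in each block. The body ``$|O|<dk$ or $O=Y$'' is also decreasing,
differs from the previous one only at $Y$, and makes $Y$ the extent of an answer. So the algorithm
must evaluate the body at every such $Y$. The estimate follows from
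$\binom{2k-1}k\geq2^{2k-1}/(2k)$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Projection makes every constraint on concepts usable in the transposed matrix. We have determined
which languages of classical constraints also allow an efficient extraction. Unless
$\mathrm P=\mathrm{NP}$, they are the languages of width one and the pairwise languages, and for all
of them the delay and the space are polynomial. Any finite width $k$ still lowers the base of the
delay from $2$ to $2-1/k$, in terms of the number of objects, whichever side the clauses refer to.

The dichotomy is complete, but the study of the base is not. A logarithmic gap separates
Propositions~\ref{prop:algo} and~\ref{prop:oracle}. Also, Proposition~\ref{prop:cnf} leaves out the
languages of infinite width that express none of L1, L2 and S3, such as a frequency confined to an
interval. They are NP-hard by Theorem~\ref{th:dicho}, and we do not know whether they admit a base
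below $2$.

\end{document}
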